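\documentclass[10pt]{article}

\usepackage{natbib}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\rbb}{\mathbb{R}}
\newcommand{\ebb}{\mathbb{E}}
\newcommand{\tg}{\tilde{\gamma}}
\newcommand{\cls}{\mathcal{C}(L,R)}

\title{A $t^{-4/3}$ Barrier for the Averaged Iterates of Nesterov-Type\\ Momentum Methods in Smooth Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Wang and Yurtsever recently analyzed a generalized stochastic gradient descent with momentum (SGDM) method on smooth convex problems. With exact gradients, they obtained the rate $O(1/t)$ for the uniform average of the iterates under constant parameters, and the rate $O(1/t^2)$ for a single iterate under time-varying parameters. We determine how far the guarantee for the average can be improved. Constant parameters with nonnegative effective step size cannot beat the order $1/t$. Among the time-varying schedules covered by their analysis, with momentum parameters in $[0,1)$, the best worst-case rate is exactly $\Theta(t^{-4/3})$. Their accelerated schedule attains it, and a variant that is frozen after $t^{1/3}$ steps attains $O(t^{-4/3}+\sigma/\sqrt{t})$ for unbiased gradients with variance at most $\sigma^2$. The lower bound uses exact gradients of a function of two variables, and it allows irregular and horizon-dependent schedules. We also extend the barrier to all linear-span methods whose queried gradients have a sum of norm $O(t^{1/3})$. More generally, for $t^{1/3}\le n\le t$, a gradient sum of order $n$ permits an error of order $1/(nt)$ and no less. The generalized SGDM attains this whole trade-off, including the rate $1/t^2$, when its momentum step size is allowed to change sign.
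\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{eq:prob}
    \min_{x\in\rbb^d} f(x),
\end{equation}
where $f$ is convex and $L$-smooth, and is accessed through exact or stochastic gradients. A method starts within distance $R$ of a minimizer and queries gradients at points $x_1,x_2,\dots$. We are interested in the \emph{ergodic error} $f(\bar x_t)-f^*$, where $f^*$ is the optimal value and
\[
    \bar x_t:=\frac1t\sum_{k=1}^t x_k .
\]
This average is a standard output in stochastic optimization \citep{polyak1992}, and it is the point at which many convergence guarantees for momentum methods are stated.

Momentum goes back to the heavy-ball method of \citet{polyak1964} and the accelerated method of \citet{nesterov1983}. The latter produces a point with error $O(LR^2/t^2)$, which is the best possible order \citep{nemirovski1983}, and \citet{lan2012} extended it to stochastic gradients. For constant parameters, \citet{ghadimi2015} proved an $O(1/t)$ ergodic rate for both methods. \citet{wang2026} placed these results in a generalized SGDM framework with a momentum parameter $\beta_k$ and two step sizes $\gamma_k,\eta_k$. Their bounds for constant parameters are ergodic, with a deterministic part of order $1/t$. Their bounds for time-varying parameters reach the order $1/t^2$, but they concern a single intermediate point. They attribute the gap between the two rates to the use of constant parameters.

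Two things change between these results, namely the parameters and the output. It is therefore natural to ask whether time-varying parameters also accelerate the average. Existing bounds do not answer this question. Jensen's inequality turns $f(x_k)-f^*=O(1/k^2)$ into an ergodic rate of only $O(1/t)$, while the classical lower bound has order $1/t^2$.

Several works study related questions. \citet{flammarion2015} compared averaging and acceleration on quadratic objectives, and \citet{suvorikova2026} compared full averaging, tail averaging and two-stage protocols for stochastic momentum methods. \citet{luner2024} proved that averaging worsens the worst-case guarantee of gradient descent for several step size rules. Recent lower bounds for predetermined schedules concern the last iterate, either of the heavy-ball method \citep{ma2026} or of gradient descent without a known horizon \citep{tsai2026}. The exponent in the latter work is also close to $4/3$, but it answers a different question. To our knowledge, the known worst-case bounds for the uniform average of an accelerated method on general smooth convex functions leave open the whole range between $1/t$ and $1/t^2$.

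We close this gap for the schedules of \citet{wang2026}, and we identify the obstruction for general first-order methods. Our contributions are the following.
\begin{itemize}
    \item[1).] For all constant parameters with $\beta\in[0,1)$, $\gamma\ge0$ and $\gamma+\eta\ge0$, the worst-case ergodic error is at least $LR^2/(8t)$, even if the parameters are tuned to $t$ (Theorem~\ref{thm:const}).

    \item[2).] The deterministic accelerated schedule of \citet{wang2026} has ergodic error $O(LR^2/t^{4/3})$. Freezing it after $t^{1/3}$ steps and rescaling its step sizes gives $O(LR^2/t^{4/3}+\sigma R/\sqrt t)$ for unbiased gradients with bounded variance (Theorem~\ref{thm:upper}).

    \item[3).] The exponent $4/3$ cannot be improved by any predetermined schedule that satisfies a step size bound, a monotonicity condition and a sign condition (Theorem~\ref{thm:lower}). This class contains every schedule with $\beta_k\in[0,1)$ admitted by \citet[Theorem~3]{wang2026}. It also contains Nesterov's method with a fixed step size $O(1/L)$ and arbitrary momentum coefficients in $(0,1)$.

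    \item[4).] Let $t^{1/3}\le n\le t$. A linear-span method that keeps $\|\sum_{k\le t}\nabla f(x_k)\|$ below $nLR/12$ has worst-case ergodic error $\Omega(LR^2/(nt))$ (Theorem~\ref{thm:tradeoff}). The generalized SGDM matches this trade-off up to constant factors by using both signs of $\eta_k$ (Theorem~\ref{thm:signed}). Some restriction on the schedule is therefore necessary in 3).
\end{itemize}

Section~\ref{sec:prelim} collects notation and standard facts, and Section~\ref{sec:method} describes the method and the class of schedules. Section~\ref{sec:ergodic} proves the first three results. Section~\ref{sec:general} treats general first-order methods, and Section~\ref{sec:conclusion} concludes.

\section{Preliminary}\label{sec:prelim}
All norms are Euclidean. Given $L,R>0$, let $\cls$ be the set of pairs $(f,x_1)$, in any dimension, such that $f$ is convex, $\nabla f$ is $L$-Lipschitz, and $f$ has a minimizer $x^*$ with $\|x_1-x^*\|\le R$. Replacing $f$ by $LR^2f(\cdot/R)$ and dividing the step sizes by $L$ shows that it suffices to prove lower bounds for $L=R=1$.

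For such a function, $\|\nabla f(z)\|^2\le 2L(f(z)-f^*)$. Together with smoothness and Young's inequality, this gives
\begin{equation}\label{eq:perturb}
    f(z+e)-f^*\le 2(f(z)-f^*)+L\|e\|^2,\quad \forall z,e\in\rbb^d.
\end{equation}
We also use that $\|z-\gamma\nabla f(z)-x^*\|\le\|z-x^*\|$ for $0\le\gamma\le1/L$.

Our one-dimensional examples are variants of the Huber function, a familiar worst case for gradient methods \citep{drori2014}. For $\epsilon>0$, define $\phi_\epsilon$ by $\phi_\epsilon(0)=0$ and $\phi_\epsilon'(x)=\min\{x,\epsilon\}$. This function is convex and $1$-smooth, is minimized at $0$, and satisfies $\phi_\epsilon(x)\ge\epsilon x-\epsilon^2/2$. Hence, for $a>0$ and $b\ge0$,
\begin{equation}\label{eq:huber}
    \epsilon=\frac{a}{2b+1}\quad\text{and}\quad x\ge a-b\epsilon
    \qquad\Longrightarrow\qquad \phi_\epsilon(x)\ge\frac{a^2}{4b+2}.
\end{equation}

The other examples are Moreau envelopes. For a proper closed convex function $\psi$, let
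\[
    f(x)=\min_p\Big\{\psi(p)+\frac12\|x-p\|^2\Big\}.
\]
Then $f$ is convex and $1$-smooth, with the same minimizers and minimum value as $\psi$. Moreover, $\nabla f(x)=x-P$, where the minimizing point $P$ is characterized by $x-P\in\partial\psi(P)$ \citep[Chapters~12 and~16]{bauschke2017}. If $\ell$ is affine, minimizing over $p$ shows that
\begin{equation}\label{eq:minorant}
    \psi\ge\ell\qquad\Longrightarrow\qquad f\ge\ell-\frac12\|\nabla\ell\|^2 .
\end{equation}

\section{Generalized SGDM Method}\label{sec:method}
Starting from $x_1$ and $m_0=0$, the method of \citet{wang2026} performs the updates
\begin{equation}\label{alg:g}\tag{G-SGDM}
    m_k=\beta_k m_{k-1}+(1-\beta_k)g_k,\qquad x_{k+1}=x_k-\gamma_kg_k-\eta_km_k,
\end{equation}
where $g_k$ estimates $\nabla f(x_k)$, and $\beta_k\in[0,1)$, $\gamma_k\ge0$, $\eta_k\in\rbb$. All schedules in this paper are predetermined. They may depend on $t$, $L$, $R$ and $\sigma$, but not on the observed gradients.

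\begin{assumption}\label{ass:oracle}
    We have $(f,x_1)\in\cls$. Conditionally on the past, $g_k$ has mean $\nabla f(x_k)$, and $\|g_k-\nabla f(x_k)\|^2$ has mean at most $\sigma^2$.
\end{assumption}
All our lower bounds use exact gradients, which satisfy this assumption for every $\sigma\ge0$.

For time-varying parameters, it is convenient to use the three-sequence form
\begin{equation}\label{eq:three}
    x_k=(1-\theta_k)y_k+\theta_kv_k,\qquad y_{k+1}=x_k-\gamma_kg_k,\qquad v_{k+1}=v_k-\tg_kg_k,
\end{equation}
with $y_1=v_1=x_1$. Here $\tg_k$ is the effective step size. It follows from \eqref{eq:three} that
\begin{equation}\label{eq:diff}
\begin{aligned}
    y_{k+1}-v_{k+1}&=(1-\theta_k)(y_k-v_k)+(\tg_k-\gamma_k)g_k,\\
    x_{k+1}&=x_k-\gamma_kg_k-\theta_{k+1}(y_{k+1}-v_{k+1}).
\end{aligned}
\end{equation}
Suppose that $\tg_k\ge\gamma_k$ for all $k$. Put $\zeta_0=0$ and
\begin{equation}\label{eq:convert}
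    \zeta_k=(1-\theta_k)\zeta_{k-1}+\tg_k-\gamma_k,\qquad
    \beta_k=\frac{(1-\theta_k)\zeta_{k-1}}{\zeta_k},\qquad \eta_k=\theta_{k+1}\zeta_k,
\end{equation}
with $\beta_k=0$ if $\zeta_k=0$. By induction, $y_{k+1}-v_{k+1}=\zeta_km_k$, so \eqref{eq:three} coincides with \eqref{alg:g}. We have $\beta_k<1$ whenever $\tg_k>\gamma_k$ or $\zeta_k=0$.

Our main lower bound applies to the following class.
\begin{assumption}\label{ass:schedule}
    The iterates satisfy \eqref{eq:three} with $\theta_k\in(0,1)$, and there is $M\ge1$ such that:
    \begin{enumerate}
        \item[(A1).] $0\le\gamma_k\le M/L$ and $0<\theta_k\tg_k\le M/L$ for all $k$;
        \item[(A2).] the sequence $\theta_k/\tg_k$ is non-increasing;
        \item[(A3).] either $\tg_k\ge\gamma_k$ for all $k$, or $\tg_k\le\gamma_k$ for all $k$.
    \end{enumerate}
\end{assumption}

\begin{proposition}\label{prop:class}
    Assumption~\ref{ass:schedule} holds in the following cases.
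    \begin{enumerate}
        \item[(i).] The method is \eqref{alg:g} with $\beta_k\in[0,1)$, under the hypotheses of \citet[Theorem~3]{wang2026}. In this case $M=2$.
        \item[(ii).] The method is $y_{k+1}=x_k-\gamma g_k$, $x_{k+1}=y_{k+1}+\mu_k(y_{k+1}-y_k)$, with $y_1=x_1$, $0<\gamma\le M/L$ and $0<\mu_k\le\bar\mu<1$.
    \end{enumerate}
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:class}]
    The hypotheses in (i) require numbers $\theta_k\in(0,1)$ with
    \[
        \frac{\beta_k\eta_k}{\eta_{k-1}}=\theta_{k+1}\Big(\frac1{\theta_k}-1\Big),\quad\forall k\ge2.
    \]
    Under this condition, \citet[Lemma~2]{wang2026} gives \eqref{eq:three} with $\tg_k=\gamma_k+(1-\beta_k)\eta_k/\theta_{k+1}$. In this notation, the three remaining hypotheses read
    \[
        \tg_k>0,\qquad \theta_k\tg_k\le\gamma_k(2-L\gamma_k),\qquad
        \frac{\theta_{k+1}}{\tg_{k+1}}\le(1-\theta_{k+1})\frac{\theta_k}{\tg_k}.
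    \]
    The first two imply (A1), and the third implies (A2). Since $\beta_k\eta_k/\eta_{k-1}>0$, all $\eta_k$ have the same sign, which gives (A3).

    For (ii), set $\theta_1=1-\bar\mu$, $\theta_{k+1}=\mu_k\theta_k/(1-\theta_k)$ and $\tg_k=\gamma/\theta_k$. By induction, $0<\theta_{k+1}\le\theta_k\le1-\bar\mu$, so (A1)--(A3) hold. In \eqref{eq:three} we then have $y_{k+1}=(1-\theta_k)y_k+\theta_kv_{k+1}$. Consequently,
    \[
        x_{k+1}-y_{k+1}=\theta_{k+1}\Big(\frac1{\theta_k}-1\Big)(y_{k+1}-y_k)=\mu_k(y_{k+1}-y_k).\qedhere
    \]
\end{proof}

Our bounds do not depend on $\bar\mu$. At a fixed horizon, case (ii) therefore covers all momentum coefficients in $(0,1)$.

\section{Ergodic Rates for Convex Problems}\label{sec:ergodic}
We begin with constant parameters. We then prove the $t^{-4/3}$ upper bound for time-varying parameters, followed by the matching lower bound.

\subsection{A Lower Bound with Constant Parameters}
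A small effective step size moves too slowly along a gentle slope, and a large one overshoots onto such a slope. Overshoot arguments of this kind were used for gradient descent by \citet{kornowski2024}.

\begin{theorem}\label{thm:const}
    Let $t\ge1$, $\beta\in[0,1)$, $\gamma\ge0$ and $\gamma+\eta\ge0$. There is a one-dimensional problem in $\cls$ on which \eqref{alg:g} with these constant parameters and exact gradients satisfies
    \[
        f(\bar x_t)-f^*\ge\frac{LR^2}{8t}.
    \]
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:const}]
    Take $L=R=1$ and $x_1=1$. Unrolling the updates gives $x_{k+1}=1-\sum_{j=1}^kh_{k-j}g_j$, where
    \[
        h_i=\beta^{i+1}\gamma+(1-\beta^{i+1})(\gamma+\eta)\ge0 .
    \]
    Hence $\bar x_t=1-\sum_{j=1}^{t-1}\omega_jg_j$ with $\omega_j=\frac1t\sum_{i=0}^{t-1-j}h_i\in[0,\omega_1]$, where an empty sum is zero. Let $b=(t-1)\omega_1$.

    If $\omega_1\le2$, take $f=\phi_\epsilon$. Then $g_j\le\epsilon$, so $\bar x_t\ge1-b\epsilon$. By \eqref{eq:huber}, a suitable $\epsilon$ gives $f(\bar x_t)\ge1/(4b+2)\ge1/(8t)$.

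    If $\omega_1>2$, take $f(x)=\phi_\epsilon(-x)$. Then $g_1=1$ and $g_j\ge-\epsilon$, so $-\bar x_t\ge\omega_1-1-b\epsilon$. By \eqref{eq:huber}, a suitable $\epsilon$ gives
    \[
        f(\bar x_t)\ge\frac{(\omega_1-1)^2}{4b+2}\ge\frac{(\omega_1-1)^2}{4t\omega_1}\ge\frac1{8t}.\qedhere
    \]
\end{proof}

\subsection{Improved Ergodic Rates with Time-varying Parameters}
For $\gamma\in(0,1/L]$ and $N\in\{1,2,\dots\}\cup\{\infty\}$, consider \eqref{eq:three} with
\begin{equation}\label{eq:schedule}
    n_k=\min\{k,N\},\qquad \theta_k=\frac2{n_k+2},\qquad\gamma_k=\gamma,\qquad\tg_k=\frac{n_k+1}2\,\gamma .
\end{equation}
This schedule satisfies Assumption~\ref{ass:schedule} with $M=1$. By \eqref{eq:convert}, it is an instance of \eqref{alg:g} with $\beta_k\in[0,1)$ and $\eta_k\ge0$. For $N=\infty$ and $\gamma=1/L$, it is the schedule of \citet[Corollary~1(i)]{wang2026}. For finite $N$, it increases the momentum and then caps it, as is done in practice \citep{sutskever2013}.

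We need the usual one-step inequality for accelerated methods \citep{tseng2008,lan2012,wang2026}. Write
\[
    \Delta_k=\ebb[f(y_k)-f^*],\qquad\rho_k=\ebb[\|v_k-x^*\|^2].
\]
\begin{lemma}\label{lem:step}
    Let Assumption~\ref{ass:oracle} hold. If $\theta_k\in(0,1]$, $\gamma_k=\gamma\le1/L$ and $0<\theta_k\tg_k\le\gamma$ in \eqref{eq:three}, then
    \[
        \Delta_{k+1}\le(1-\theta_k)\Delta_k+\frac{\theta_k}{2\tg_k}(\rho_k-\rho_{k+1})+\gamma\sigma^2 .
    \]
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:step}]
    Smoothness, convexity and the update of $v_k$ give, respectively,
    \begin{align*}
        \ebb[f(y_{k+1})]&\le\ebb[f(x_k)]-\gamma\ebb[\|\nabla f(x_k)\|^2]+\frac{L\gamma^2}2\ebb[\|g_k\|^2],\\
        f(x_k)&\le(1-\theta_k)f(y_k)+\theta_kf^*+\theta_k\langle\nabla f(x_k),v_k-x^*\rangle,\\
        2\tg_k\ebb[\langle\nabla f(x_k),v_k-x^*\rangle]&=\rho_k-\rho_{k+1}+\tg_k^2\ebb[\|g_k\|^2].
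    \end{align*}
    Combine these relations, and use $L\gamma^2+\theta_k\tg_k\le2\gamma$ and $\ebb[\|g_k\|^2]\le\ebb[\|\nabla f(x_k)\|^2]+\sigma^2$.
\end{proof}

Jensen's inequality charges each early iterate its full objective gap. We instead treat the first $n$ iterates as a displacement of size $O(nR/t)$, whose cost is quadratic by \eqref{eq:perturb}.

\begin{theorem}\label{thm:upper}
    Let Assumption~\ref{ass:oracle} hold, let $t\ge1$, and use the schedule \eqref{eq:schedule}.
    \begin{itemize}
        \item[(i).] If $\sigma=0$, $\gamma=1/L$ and $N\ge\lfloor t^{1/3}\rfloor$, then
        \[
            f(\bar x_t)-f^*\le\frac{24LR^2}{t^{4/3}}.
        \]
        In particular, the choice $N=\infty$ achieves this bound for all $t$.
        \item[(ii).] If $N=\lfloor t^{1/3}\rfloor$ and $\gamma=2s/(N+1)$ with $0<s\le t^{1/3}/(2L)$, then
        \[
            \ebb[f(\bar x_t)]-f^*\le\frac{12R^2}{st}+24s\sigma^2 .
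        \]
        For $\sigma>0$, the choice $s=\min\{t^{1/3}/(2L),\,R/(\sigma\sqrt{2t})\}$ yields
        \[
            \ebb[f(\bar x_t)]-f^*\le\frac{24LR^2}{t^{4/3}}+\frac{34\sigma R}{\sqrt t}.
        \]
    \end{itemize}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
    Replacing $N$ by $\min\{N,t\}$ does not change $x_1,\dots,x_t$. We may thus assume that $n:=\lfloor t^{1/3}\rfloor\le N\le t$. In both cases $\gamma\le1/L$. Define
    \[
        b_k=\frac{n_k+1}2,\qquad c_k=\frac{(n_k+1)(n_k+2)}4,\qquad\Psi=\frac{3R^2}{4\gamma}+tc_N\gamma\sigma^2,
    \]
    so that $c_0=1/2$ and $\theta_k/\tg_k=1/(\gamma c_k)$. The product $c_k(1-\theta_k)$ equals $c_{k-1}$ for $k\le N$, and it equals $c_{k-1}-b_N$ for $k>N$. Multiply the inequality of Lemma~\ref{lem:step} by $c_k$ and sum over $k\le j$. Since $\Delta_1\le R^2/(2\gamma)$, we obtain
    \begin{equation}\label{eq:potential}
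        c_j\Delta_{j+1}+b_N\sum_{k=N+1}^j\Delta_k+\frac{\rho_{j+1}}{2\gamma}\le\Psi,\quad 1\le j\le t .
    \end{equation}
    Use \eqref{eq:potential} once for each $j\in\{n,\dots,N-1\}$ and once for $j=t$. As $c_t\ge b_N$, this gives
    \begin{equation}\label{eq:tail}
        \sum_{k=n}^t\Delta_{k+1}\le\sum_{k=n}^{N-1}\frac{4\Psi}{(k+1)(k+2)}+\frac{2\Psi}{N+1}\le\frac{4\Psi}{n+1}.
    \end{equation}
    We also have $\rho_k\le2\gamma\Psi$ for $k\le t+1$. Moreover, $\ebb[\|y_{k+1}-x^*\|^2]\le\ebb[\|x_k-x^*\|^2]+\gamma^2\sigma^2$, and $x_{k+1}$ is a convex combination of $y_{k+1}$ and $v_{k+1}$. By induction,
    \[
        \ebb[\|x_k-x^*\|^2]\le2\gamma\Psi+(k-1)\gamma^2\sigma^2\le3\gamma\Psi,\quad 1\le k\le t .
    \]

    Since $x_k=y_{k+1}+(v_k-v_{k+1})/b_k$, we can write $\bar x_t=z+e$ with
    \[
        z=\frac1t\Big((n-1)x^*+\sum_{k=n}^ty_{k+1}\Big),\qquad
        e=\frac1t\Big(\sum_{k=1}^{n-1}(x_k-x^*)+\sum_{k=n}^t\frac{v_k-v_{k+1}}{b_k}\Big).
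    \]
    The sequence $b_k$ is non-decreasing. Hence the last sum is a linear combination of the vectors $v_k-x^*$ whose coefficients have absolute sum $2/b_n\le2$. Minkowski's inequality gives $\ebb[\|e\|^2]\le3\gamma\Psi(n+1)^2/t^2$. Applying \eqref{eq:perturb}, Jensen's inequality and \eqref{eq:tail}, we find
    \[
        \ebb[f(\bar x_t)]-f^*\le\frac{8\Psi}{(n+1)t}+\frac{3\Psi(n+1)^2}{t^2}\le\frac{32\Psi}{(n+1)t},
    \]
    where the last step uses $(n+1)^3\le8t$.

    In case (i), $\Psi=3LR^2/4$ and $n+1\ge t^{1/3}$. In case (ii), $N=n$, and the bound equals
    \[
        \frac{12R^2}{st}+8\gamma(N+2)\sigma^2\le\frac{12R^2}{st}+24s\sigma^2 .
    \]
    Substituting the stated value of $s$ completes the proof.
\end{proof}

\begin{remark}
    The stochastic ergodic bound of \citet[Theorem~1]{wang2026} also contains terms of order $R^2/(st)$ and $s\sigma^2$, where $s=\gamma+\eta$. It requires $s\le1/L$ and has two further terms proportional to $\beta/(1-\beta)$. The warm-up in \eqref{eq:schedule} removes these terms and extends the range of the effective step size to $t^{1/3}/(2L)$. The resulting noise term has the optimal order for stochastic smooth convex optimization \citep{nemirovski1983,lan2012}.
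\end{remark}

\subsection{A Matching Lower Bound}
The following theorem is our main result.
\begin{theorem}\label{thm:lower}
    Let $t\ge1$, and let the schedule satisfy Assumption~\ref{ass:schedule}. There is a problem in $\cls$, of dimension at most two, on which the method with exact gradients satisfies
    \[
        f(\bar x_t)-f^*\ge\frac{c\,LR^2}{M\,t^{4/3}},\qquad c=4\cdot10^{-7}.
    \]
\end{theorem}
We have not tried to optimize $c$. The exponent has a simple explanation. On a slope of size $K^{-2}$, an accelerated method needs about $K$ steps to travel a unit distance. These steps displace the average by $K/t$, at a cost of order $\min\{K^2/t^2,\,1/(Kt)\}$. This cost is largest at $K=t^{1/3}$.

The difficulty is that later iterates could overshoot and cancel the displacement. To prevent this, we run two one-sided Huber problems in parallel and let them reach their flat regions at different times. Afterwards all gradients vanish, so the iterates move along a fixed line. The early iterates lie on one side of this line on average, and we penalize that side without changing any queried gradient. One-sided Huber functions also appear in the last-iterate bounds of \citet{ma2026}, where they are linked in a chain.

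An $(L/M)$-smooth function is $L$-smooth, so after rescaling we may assume $L=M=R=1$. Define
\[
    \Theta_k=\prod_{l=1}^k(1-\theta_l),\qquad A_k=\sum_{l=1}^k\frac{\tg_l-\gamma_l}{\Theta_l},\qquad\tau_k=\theta_{k+1}\Theta_k .
\]
Unrolling \eqref{eq:diff} gives
\begin{equation}\label{eq:response}
    x_{k+1}=x_k-\gamma_kg_k-\tau_k\sum_{l=1}^k(A_l-A_{l-1})g_l .
\end{equation}
Let $S_k$, $Y_k$ and $Y_k+W_k$ be the values of $x_k$, $y_k$ and $v_k$ when the method starts at $0\in\rbb$ and receives $g_k\equiv-1$. Then $S_1=Y_1=W_1=0$ and
\[
    S_k=Y_k+\theta_kW_k,\qquad Y_{k+1}=S_k+\gamma_k,\qquad W_{k+1}=(1-\theta_k)W_k+\tg_k-\gamma_k=\Theta_kA_k .
\]
The next lemma bounds the speed of this motion. It also shows that the distance traveled cannot grow by a large factor through old momentum alone.

\begin{lemma}\label{lem:growth}
    Let Assumption~\ref{ass:schedule} hold with $L=M=1$ and $\tg_k\ge\gamma_k$ for all $k$. Then:
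    \begin{itemize}
        \item[(i).] $0\le S_{k+1}-S_k\le3k$ for all $k\ge1$;
        \item[(ii).] if $1\le i<j$ and $A_j\le2A_i$, then $S_j\le4S_{i+1}+2j$.
    \end{itemize}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:growth}]
    The sequence $A_k$ is non-decreasing and $W_k\ge0$. Hence $Y_k\le S_k\le Y_{k+1}$. Put $\pi_k=\theta_k/\tg_k$ and $E_k=2Y_k+k-1$. By (A2) and (A1),
    \begin{align*}
        \pi_{k+1}W_{k+1}&\le(1-\theta_k)\pi_kW_k+\theta_k,\\
        \pi_{k+1}W_{k+1}^2&\le\pi_k(W_k+\tg_k)^2\le\pi_kW_k^2+2\theta_kW_k+1\le\pi_kW_k^2+E_{k+1}-E_k .
    \end{align*}
    It follows by induction that
    \begin{equation}\label{eq:energy}
        \pi_kW_k\le1,\qquad\pi_kW_k^2\le E_k .
    \end{equation}
    In particular, $(\theta_kW_k)^2=\theta_k\tg_k\cdot\pi_kW_k^2\le E_k$. Therefore,
    \[
        E_{k+1}\le E_k+2\sqrt{E_k}+3\le(\sqrt{E_k}+\sqrt3)^2,
    \]
    which gives $\sqrt{E_{k+1}}\le\sqrt3\,k$. Thus $S_{k+1}-S_k=\gamma_k+\theta_{k+1}W_{k+1}\le1+\sqrt3\,k$, and (i) follows.

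    For $i<k\le j$, the first inequality in \eqref{eq:energy} yields
    \begin{align*}
        Y_{k+1}-Y_k&=\pi_kW_k(\tg_k-\gamma_k)+(\pi_kW_k+1)\gamma_k\\
        &\le\pi_k\Theta_{k-1}\Theta_kA_{k-1}(A_k-A_{k-1})+2
        \le\frac12\pi_{i+1}\Theta_i^2(A_k^2-A_{k-1}^2)+2 .
    \end{align*}
    Sum over $k$, and use $A_j^2-A_i^2\le3A_i^2$ and the second inequality in \eqref{eq:energy}. We obtain
    \[
        Y_{j+1}-Y_{i+1}\le\frac32\pi_{i+1}W_{i+1}^2+2(j-i)\le3Y_{i+1}+2j .
    \]
    Since $S_j\le Y_{j+1}$ and $Y_{i+1}\le S_{i+1}$, this proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
    \emph{Step 1: slow schedules.} Let $S=\max_{k\le t}S_k$, and run the method on $\phi_\epsilon$ from $x_1=1$, with $\epsilon=1/(2S+1)$. By induction, $x_k=1-\epsilon S_k\ge\epsilon$ and $g_k=\epsilon$ for $k\le t$. By \eqref{eq:huber}, the ergodic error is at least $1/(4S+2)$.

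    If $\tg_k\le\gamma_k$ for all $k$, then $W_k\le0$ and $S_k\le k-1$, so the theorem holds. From now on, assume that $\tg_k\ge\gamma_k$ for all $k$. Set
    \[
        q=450\,t^{1/3},\qquad n=\max\{k\le t:S_k\le qk\},\qquad B=qn .
    \]
    Lemma~\ref{lem:growth}(i) gives $S_k\le3k^2/2$. Taking $k=\lceil t^{1/3}\rceil$ shows that $n\ge t^{1/3}$. If $S_t\le15B$, then $S\le15qt$, and the theorem again holds. We therefore assume that $S_t>15B$.

    \emph{Step 2: two stopping times.} By the maximality of $n$, every $k\le t$ with $S_k\le15B$ satisfies $k\le15n$. Fix $a\in\{2,14\}$. Let $k_0$ and $k_1$ be the last indices with $S_{k_0}\le aB$ and $S_{k_1}\le(a+1)B$. Then $k_1<t$ and $k_1\le15n$, so Lemma~\ref{lem:growth}(i) gives
    \[
        S_{k_1}-S_{k_0}>B-3k_1\ge405n>2k_1 .
    \]
    Hence one of the steps between $k_0$ and $k_1$ has length at least $2$. Applying this to both values of $a$, we find indices $n\le i<j<\min\{t,15n\}$ such that
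    \begin{equation}\label{eq:times}
        2B<S_{i+1}\le3B,\qquad14B<S_{j+1}\le15B,\qquad S_{i+1}-S_i\ge2,\qquad S_{j+1}-S_j\ge2 .
    \end{equation}
    Since $\gamma_i+\tau_iA_i\ge2$ and $\gamma_i\le1$, we have $A_i>0$. Moreover, $S_j>14B-3j>12B+2j\ge4S_{i+1}+2j$. Lemma~\ref{lem:growth}(ii) therefore implies
    \[
        \lambda:=A_i/A_j\in(0,1/2).
    \]

    \emph{Step 3: the offset from the final line.} For $r\in\{i,j\}$, let $T^r_k$ be the value of $x_k$ when the method starts at $0$, receives $g_l=-1$ for $l\le r$, and receives $g_l=0$ afterwards. By \eqref{eq:response},
    \[
        T^r_k=S_k\quad\text{for }k\le r+1,\qquad T^r_{k+1}-T^r_k=\tau_kA_r\quad\text{for }k>r .
    \]
    In all cases, $0\le T^r_{k+1}-T^r_k\le S_{k+1}-S_k$. Define
    \[
        D_k=(T^i_{j+1}-T^i_k)-\lambda(T^j_{j+1}-T^j_k).
    \]
    Then $D_{j+1}=0$ and
    \[
        D_k-D_{k+1}=\begin{cases}
            (1-\lambda)(S_{k+1}-S_k),&k\le i,\\
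            \lambda\big(\tau_k(A_j-A_k)-\gamma_k\big)\ge-1/2,&i<k\le j,\\
            0,&k>j .
        \end{cases}
    \]
    Thus $D_k=0$ for $k>j$, and $D_k\ge-j/2$ for $k\le j$. For $k\le n$, we have $S_{i+1}-S_k\ge B$, which improves the last bound to $D_k\ge B/2-j/2$. Since $j^2\le225n^2\le nB/2$, it follows that
    \begin{equation}\label{eq:offset}
        \sum_{k=1}^tD_k\ge\frac{nB}2-\frac{j^2}2\ge\frac{nB}4 .
    \end{equation}
    We also have the upper bound
    \begin{equation}\label{eq:offset-up}
        D_k\le T^i_{j+1}-T^i_k\le S_{j+1}-S_k,\quad k\le j .
    \end{equation}

    \emph{Step 4: the objective.} Let $G=1/(22B)$, and define vectors in $\rbb^2$ by
    \[
        x_k=G\big(S_{i+1}-T^i_k,\ S_{j+1}-T^j_k\big),\qquad
        g_k=G\big(\mathbf 1_{\{k\le i\}},\ \mathbf 1_{\{k\le j\}}\big),\qquad P_k=x_k-g_k .
    \]
    These sequences satisfy \eqref{eq:response}. With $\epsilon=2G/5$ and $p=(p_1,p_2)$, put
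    \[
        \psi_0(p)=G\max\{p_1,0\}+G\max\{p_2,0\},\qquad
        \ell(p)=\epsilon\big\langle(1,-\lambda),\,p-x_{j+1}\big\rangle .
    \]
    Let $f$ be the Moreau envelope of $\psi=\max\{\psi_0,\ell\}$. Note that $\ell(x_k)=\epsilon GD_k$.

    We claim that $\nabla f(x_k)=g_k$ for all $k$. By \eqref{eq:times}, the first coordinate of $P_k$ is positive for $k\le i$ and nonpositive for $k>i$. The same holds for the second coordinate, with $j$ in place of $i$. Hence $g_k\in\partial\psi_0(P_k)$. For $k>j$, we have $\ell(P_k)=0=\psi_0(P_k)$. For $k\le j$, write $r_k=S_{j+1}-S_k\ge2$. Then \eqref{eq:offset-up} gives
    \[
        \ell(P_k)\le\epsilon G(D_k+\lambda)\le\epsilon G\Big(r_k+\frac12\Big)\le G^2(r_k-1)\le\psi_0(P_k).
    \]
    Thus $\psi\ge\psi_0$ with equality at every $P_k$, so $g_k\in\partial\psi(P_k)$. This proves the claim. Consequently, $\{x_k\}$ is the trajectory of the method on $f$ from the point $x_1$.

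    Since $\psi\ge0=\psi(x_{j+1})$, the point $x^*=x_{j+1}$ minimizes $f$, and $f^*=0$. In addition,
    \[
        \|x_1-x^*\|\le\sqrt2\,GS_{j+1}\le\frac{15\sqrt2}{22}<1 .
    \]
    Finally, $\epsilon=1/(55qn)\le n/(24750\,t)$, because $n\ge t^{1/3}$. Using \eqref{eq:minorant} and \eqref{eq:offset}, we conclude that
    \[
        f(\bar x_t)\ge\frac{\epsilon G}t\sum_{k=1}^tD_k-\frac58\epsilon^2
        \ge\epsilon\Big(\frac n{88t}-\frac58\epsilon\Big)
        \ge\frac{\epsilon n}{89t}=\frac1{4895\,qt}\ge\frac{4\cdot10^{-7}}{t^{4/3}} .\qedhere
    \]
\end{proof}

\begin{remark}
    Proposition~\ref{prop:class} and Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the best worst-case ergodic error among the schedules of \citet[Theorem~3]{wang2026} with $\beta_k\in[0,1)$ is $\Theta(LR^2/t^{4/3})$. Their Corollary~1 with $\gamma=1/L$ has exactly this rate. For $\gamma<1/L$, that corollary uses $\tg_k=(k+1)L\gamma^2/2$, so $\tg_k-\gamma_k$ changes sign. That variant violates (A3) and is not covered by Theorem~\ref{thm:lower}.
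\end{remark}

\section{Ergodic Rates for General First-Order Methods}\label{sec:general}
We now drop all conditions on the schedule and work with exact gradients. A \emph{linear-span method} is any method whose iterates satisfy
\[
    x_k\in x_1+\operatorname{span}\{\nabla f(x_1),\dots,\nabla f(x_{k-1})\}.
\]
Its coefficients may be adaptive, and its memory is unrestricted. We show that such a method can cross the $t^{-4/3}$ barrier only by querying gradients with a large sum. The average of the queried gradients is also the object of study in gradient equilibrium \citep{angelopoulos2025,romano2026}.

\subsection{A Trade-off with the Sum of the Gradients}
Our example is a smoothed maximum of coordinates, as in \citet{nemirovski1983} and \citet{guzman2015}. We add a steep wall behind the minimizer. An iterate that offsets the early ones must enter this wall, and its depth is then recorded in its gradient.

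\begin{theorem}\label{thm:tradeoff}
    Let $n,t\ge1$ be integers with $t^{1/3}\le n\le t$. There is a problem in $\cls$, of dimension $2n$, on which every linear-span method has the following properties.
    \begin{itemize}
        \item[(i).] If $\big\|\sum_{k=1}^t\nabla f(x_k)\big\|\le nLR/12$, then
        \[
            f(\bar x_t)-f^*\ge\frac{LR^2}{250\,nt}.
        \]
        \item[(ii).] Without any condition, the same lower bound holds at the average of the points $x_k-\nabla f(x_k)/L$, $1\le k\le t$.
    \end{itemize}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
    Take $L=R=1$ and $x_1=0$, and denote coordinates by superscripts. Let $G=(2n)^{-3/2}$, and define $a\in\rbb^{2n}$ by $a^i=G(2n+1-i)$. Then $\|a\|\le1$. Let $f$ be the Moreau envelope of
    \[
        \psi(p)=\begin{cases}G\max_i(a^i-p^i),&\text{if }p^i\le a^i\text{ for all }i,\\+\infty,&\text{otherwise.}\end{cases}
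    \]
    Thus $x^*=a$ and $f^*=0$. Each point $P_k=x_k-\nabla f(x_k)$ lies in the domain of $\psi$.

    We first show that $P_k^i=0$ for $i>k$ and $k\le n$. By induction and the span condition, we may assume that $x_k^i=0$ for $i\ge k$. Put $w=a-x_k$. The vector $w'=a-P_k$ is the unique minimizer of
    \[
        G\max_iz^i+\frac12\|z-w\|^2\quad\text{over }z\ge0 .
    \]
    Let $\nu$ be its largest coordinate. By uniqueness, $w'$ is the projection of $w$ onto $[0,\nu]^{2n}$. If $\nu<w^k-G$, then slightly increasing the $k$-th coordinate of $w'$ would decrease the objective. Hence $\nu\ge w^k-G=a^{k+1}$. For $i>k$, we thus have $w^i=a^i\in[0,\nu]$, which gives $P_k^i=0$.

    Now consider the affine function
    \[
        u(x)=\frac1{\sqrt n}\sum_{i=n+1}^{2n}(a^i-x^i),\qquad\|\nabla u\|=1 .
    \]
    On the domain of $\psi$, we have $u\ge0$ and $\psi\ge Gu/\sqrt n$. Therefore $\psi\ge\epsilon u$ for $\epsilon=1/(12n^2)$, and \eqref{eq:minorant} gives $f\ge\epsilon u-\epsilon^2/2$. Moreover, $u(P_k)\ge0$ for all $k$, and
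    \[
        u(P_k)=\frac{Gn(n+1)}{2\sqrt n}\ge2^{-5/2},\quad k\le n .
    \]
    The average $\bar P$ of $P_1,\dots,P_t$ thus satisfies $u(\bar P)\ge2^{-5/2}n/t$. Under the hypothesis of (i), we have $\|\bar x_t-\bar P\|\le n/(12t)$. Hence $u(x)\ge n/(11t)$ both for $x=\bar x_t$ in case (i) and for $x=\bar P$ in case (ii). Since $n^3\ge t$ implies $\epsilon\le n/(12t)$, we obtain
    \[
        f(x)\ge\frac1{12n^2}\Big(\frac n{11t}-\frac n{24t}\Big)\ge\frac1{250\,nt}.\qedhere
    \]
\end{proof}

When $\gamma_k\equiv1/L$, the points in (ii) are the intermediate points $y_{k+1}$ of \eqref{alg:g}. Taking $n=\lceil t^{1/3}\rceil$ shows that their average obeys the $t^{-4/3}$ barrier for every choice of $\beta_k$ and $\eta_k$. Part (i) also shows that fast convergence of the iterates limits the convergence of their average.

\begin{corollary}\label{cor:fast}
    Let $C\ge1$. Suppose that a linear-span method guarantees $f(x_k)-f^*\le CLR^2k^{-4/3}$ for all $k\ge1$ on $\cls$. Then, for every $t\ge(52\sqrt C)^{3/2}$, there is a problem in $\cls$ on which
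    \[
        f(\bar x_t)-f^*\ge\frac{LR^2}{13000\sqrt C\,t^{4/3}} .
    \]
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{cor:fast}]
    We have $\|\nabla f(x_k)\|\le\sqrt{2C}\,LRk^{-2/3}$, so the gradient sum has norm at most $3\sqrt{2C}\,LRt^{1/3}$. Apply Theorem~\ref{thm:tradeoff}(i) with $n=\lceil51\sqrt C\,t^{1/3}\rceil\le52\sqrt C\,t^{1/3}\le t$.
\end{proof}

In particular, no linear-span method with an $O(LR^2/k^2)$ guarantee at all its iterates can have an ergodic rate better than $t^{-4/3}$.

\subsection{Attaining the Trade-off with Signed Step Sizes}
The framework \eqref{alg:g} permits negative values of $\eta_k$. With both signs available, the method can make a query that corrects the running average and then return to where it was.

\begin{theorem}\label{thm:signed}
    Let $n,t\ge2$ be integers with $t^{1/3}\le n\le t$. There is a schedule, depending on $n$, $t$ and $L$, with $\beta_k\in[0,1)$, $\gamma_k\in\{0,1/L\}$ and $\eta_k\in\rbb$, such that \eqref{alg:g} with exact gradients satisfies
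    \[
        f(\bar x_t)-f^*\le\frac{73LR^2}{nt},\qquad\sum_{k=1}^t\|\nabla f(x_k)\|\le26nLR
    \]
    on every problem in $\cls$.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:signed}]
    Let $X_i,Y_i,V_i$ be the three sequences in \eqref{eq:three} for exact gradients and the classical choice
    \[
        \theta_i=\frac2{i+1},\qquad\gamma_i=\frac1L,\qquad\tg_i=\frac1{L\theta_i}.
    \]
    Then $Y_{i+1}=(1-\theta_i)Y_i+\theta_iV_{i+1}$. Divide the inequality of Lemma~\ref{lem:step} by $\theta_i^2$, and use $\theta_1=1$ and $(1-\theta_{i+1})/\theta_{i+1}^2\le1/\theta_i^2$. This gives $\|V_i-x^*\|\le R$ and $f(Y_i)-f^*\le2LR^2/i^2$. Hence $X_i$ and $Y_i$ also lie within distance $R$ of $x^*$. Since $\|X_i-Y_i\|\le4R/i$, inequality \eqref{eq:perturb} yields
    \begin{equation}\label{eq:X}
        f(X_i)-f^*\le\frac{20LR^2}{i^2},\qquad\|\nabla f(X_i)\|\le\frac{7LR}i .
    \end{equation}

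    Set $Y_0=x_1$, $\theta_0=1$ and $U_i=V_i-Y_{i-1}$. Then $U_1=0$, $\|U_i\|\le2R$, and
    \[
        Y_i-Y_{i-1}=\theta_{i-1}U_i,\qquad X_i-Y_i=\theta_i(1-\theta_{i-1})U_i,\qquad
        U_{i+1}=(1-\theta_{i-1})U_i-\tg_i\nabla f(X_i).
    \]
    Define the correction points
    \[
        Z_i=2iY_i-2(i-1)Y_{i-1}-X_i=X_i+\kappa_iU_i,\qquad
        \kappa_i=2(i-1)\theta_{i-1}-2\theta_i(1-\theta_{i-1})\in[0,4].
    \]
    In particular, $Z_1=x_1$ and $\|Z_i-x^*\|\le9R$. With $\nu=\lfloor n/2\rfloor\ge n/3$, consider the query sequence
    \begin{equation}\label{eq:queries}
        Z_1,X_1,\ Z_2,X_2,\ \dots,\ Z_\nu,X_\nu,\ X_{\nu+1},X_{\nu+2},\ \dots
    \end{equation}
    Its first $2\nu$ terms sum to $2\nu Y_\nu$. By Jensen's inequality and \eqref{eq:X}, its first $t$ terms satisfy
    \begin{align*}
        f(\bar x_t)-f^*&\le\frac{LR^2}t\Big(\frac4\nu+\sum_{i>\nu}\frac{20}{i^2}\Big)\le\frac{72LR^2}{nt},\\
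        \sum_{k=1}^t\|\nabla f(x_k)\|&\le\big(9\nu+7(1+\log t)\big)LR\le25.5\,nLR,
    \end{align*}
    where we used $1+\log t\le1+3\log n\le3n$.

    We next realize \eqref{eq:queries} by \eqref{alg:g}, temporarily allowing $\beta_k=1$. Put $\xi_0=0$ and $\xi_i=(1-\theta_{i-1})\xi_{i-1}+\tg_i$. We maintain the property that the momentum vector equals $-U_{i+1}/\xi_i$ after the query at $X_i$.
    \begin{itemize}
        \item At $X_i$, use $\beta=1-\tg_i/\xi_i\in[0,1)$ and $\gamma=1/L$. The next query has the form $X_i-\nabla f(X_i)/L+\alpha U_{i+1}$ with a predetermined $\alpha\ge0$. It is reached with $\eta=\alpha\xi_i$.
        \item At $Z_i$, use $\beta=1$, $\gamma=0$ and $\eta=-\kappa_i\xi_{i-1}$. This preserves the momentum vector and moves to $X_i$.
    \end{itemize}

    Finally, replace each value $\beta_k=1$ by $1-\delta$. The update of the state $(x_k-x^*,m_{k-1}/L)$ fixes the origin, and it is Lipschitz with a constant that does not depend on the problem. The replacement changes this update by at most a constant times $\delta$ times the norm of the state. By induction, each of $x_1,\dots,x_t$ moves by at most $K\delta R$, where $K$ depends only on $n$ and $t$. A sufficiently small $\delta>0$ therefore gives the stated bounds uniformly on $\cls$.
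\end{proof}

\begin{remark}
    Theorems~\ref{thm:tradeoff} and~\ref{thm:signed} match up to absolute constants, both in the error and in the gradient sum. For $n=t$, the generalized SGDM has ergodic error $O(LR^2/t^2)$. The schedule achieves this by spending about half of its queries on points whose gradients it almost ignores. Theorem~\ref{thm:tradeoff} shows that every linear-span method with this ergodic rate must incur a gradient sum of order $tLR$ on some problem.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have determined the order of the best ergodic guarantee for three families of generalized SGDM schedules on smooth convex problems with exact gradients. It is $1/t$ for constant parameters with nonnegative effective step size. It is $t^{-4/3}$ for time-varying schedules under Assumption~\ref{ass:schedule} with $M$ bounded, which include those of \citet[Theorem~3]{wang2026} with $\beta_k\in[0,1)$. It is $1/t^2$ when the schedule is unrestricted and may depend on the horizon. Thus the gap between the ergodic and the accelerated guarantees of \citet{wang2026} is due partly to constant parameters and partly to uniform averaging itself. The $t^{-4/3}$ rate is also compatible with the optimal noise term $\sigma R/\sqrt t$.

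Two questions remain open. We do not know the sharp constant in the $t^{-4/3}$ rate. We also do not know whether the barrier holds for all schedules with $\eta_k\ge0$, without conditions (A1) and (A2).

\begin{thebibliography}{99}

\bibitem[Angelopoulos et~al.(2025)]{angelopoulos2025}
A.~N. Angelopoulos, M.~I. Jordan, and R.~J. Tibshirani.
Gradient equilibrium in online learning: Theory and applications.
arXiv:2501.08330, 2025.

\bibitem[Bauschke and Combettes(2017)]{bauschke2017}
H.~H. Bauschke and P.~L. Combettes.
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}.
Springer, second edition, 2017.

\bibitem[Drori and Teboulle(2014)]{drori2014}
Y.~Drori and M.~Teboulle.
Performance of first-order methods for smooth convex minimization: a novel approach.
\emph{Mathematical Programming}, 145:451--482, 2014.

\bibitem[Flammarion and Bach(2015)]{flammarion2015}
N.~Flammarion and F.~Bach.
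From averaging to acceleration, there is only a step-size.
In \emph{Conference on Learning Theory}, 2015.

\bibitem[Ghadimi et~al.(2015)]{ghadimi2015}
E.~Ghadimi, H.~R. Feyzmahdavian, and M.~Johansson.
Global convergence of the heavy-ball method for convex optimization.
In \emph{European Control Conference}, 2015.

\bibitem[Guzm\'an and Nemirovski(2015)]{guzman2015}
C.~Guzm\'an and A.~Nemirovski.
On lower complexity bounds for large-scale smooth convex optimization.
\emph{Journal of Complexity}, 31(1):1--14, 2015.

\bibitem[Kornowski and Shamir(2024)]{kornowski2024}
G.~Kornowski and O.~Shamir.
Open problem: Anytime convergence rate of gradient descent.
In \emph{Conference on Learning Theory}, 2024.

\bibitem[Lan(2012)]{lan2012}
G.~Lan.
An optimal method for stochastic composite optimization.
\emph{Mathematical Programming}, 133:365--397, 2012.

\bibitem[Luner and Grimmer(2024)]{luner2024}
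A.~Luner and B.~Grimmer.
On averaging and extrapolation for gradient descent.
arXiv:2402.12493, 2024.

\bibitem[Ma and Zhang(2026)]{ma2026}
J.~Ma and J.~Zhang.
A lower bound for the heavy-ball method on smooth convex functions.
arXiv:2609.08656, 2026.

\bibitem[Nemirovski and Yudin(1983)]{nemirovski1983}
A.~S. Nemirovski and D.~B. Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}.
Wiley, 1983.

\bibitem[Nesterov(1983)]{nesterov1983}
Y.~Nesterov.
A method of solving a convex programming problem with convergence rate $O(1/k^2)$.
\emph{Soviet Mathematics Doklady}, 27(2):372--376, 1983.

\bibitem[Polyak(1964)]{polyak1964}
B.~T. Polyak.
Some methods of speeding up the convergence of iteration methods.
\emph{USSR Computational Mathematics and Mathematical Physics}, 4(5):1--17, 1964.

\bibitem[Polyak and Juditsky(1992)]{polyak1992}
B.~T. Polyak and A.~B. Juditsky.
Acceleration of stochastic approximation by averaging.
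\emph{SIAM Journal on Control and Optimization}, 30(4):838--855, 1992.

\bibitem[Romano et~al.(2026)]{romano2026}
J.~V. Romano, M.~Zaffran, and R.~J. Tibshirani.
Momentum smooths the path to gradient equilibrium.
arXiv:2611.40286, 2026.

\bibitem[Sutskever et~al.(2013)]{sutskever2013}
I.~Sutskever, J.~Martens, G.~Dahl, and G.~Hinton.
On the importance of initialization and momentum in deep learning.
In \emph{International Conference on Machine Learning}, 2013.

\bibitem[Suvorikova et~al.(2026)]{suvorikova2026}
A.~Suvorikova, D.~Dvinskikh, Y.~Dorn, and A.~Gasnikov.
When momentum helps Polyak--Ruppert averaging.
arXiv:2610.27990, 2026.

\bibitem[Tsai et~al.(2026)]{tsai2026}
C.-E. Tsai, I.~Fatkhullin, L.~Zhang, and N.~He.
Lower bounds for anytime acceleration of gradient descent.
arXiv:2607.02053, 2026.

\bibitem[Tseng(2008)]{tseng2008}
P.~Tseng.
On accelerated proximal gradient methods for convex-concave optimization.
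Manuscript, 2008.

\bibitem[Wang and Yurtsever(2026)]{wang2026}
Z.~Wang and A.~Yurtsever.
Generalized stochastic gradient descent with momentum methods for smooth optimization.
arXiv:2602.23444, 2026.

\end{thebibliography}
\end{document}
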